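# Coupled-decompositions: a short convergence proof by contraction of the excess demand

Claude

*Autonomous unpublished manuscript*

## Abstract

The coupled-decompositions method of Morell, López Vicario and Seco-Granados solves separable convex programs with one coupling constraint and needs no step-size. We give a short proof of its convergence in the original setting: compact local sets, strict feasibility, exactly solved subproblems, and the method's own reciprocity convention between primal and dual subproblems. With $J$ subproblems, the excess demand is a sum of $J$ terms of one sign. An iteration enlarges none of these terms and removes the largest. The argument uses no derivatives and no comparison of the iterates with an optimal solution. It also shows that the allocations converge linearly from the first iteration, with factor $1-1/J$. Two examples show that this factor is attained and that reciprocity cannot be omitted.

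## 1 Introduction

Decomposition methods solve a large convex program by coordinating small ones. When the small programs share a resource, the coordinator may assign quantities (primal decomposition) or announce a price (dual decomposition). The classical updates for both require a step-size [1].

The coupled-decompositions method (CDM) of Morell et al. [2] avoids the step-size by alternating between quantities and prices. The main result of that article ([2], Sec. 3.4) is that the prices and allocations converge to optimal ones. Its proof tracks the position of each iterate relative to an optimal solution. Here we track only the excess demand, that is, the total request minus the available resource.

The contributions of this article are: (i) a shorter, self-contained proof of the convergence theorem, under its original hypotheses and without differentiability; (ii) a global linear rate for the allocations, which is the key inequality of that proof; and (iii) examples showing that the rate is sharp and that the reciprocity convention of [2] cannot be omitted.

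Section 2 states the problem and discusses earlier work. Section 3 describes the method and proves its convergence. Section 4 derives error bounds, Section 5 contains the examples, and Section 6 concludes.

## 2 Problem formulation and existing results

### 2.1 Problem formulation

The problem is

$$
\min_{\{\mathbf x_j\}}\ \sum_{j=1}^J f_j(\mathbf x_j)\quad\text{s.t.}\quad \mathbf x_j\in\mathcal X_j\ \ (j=1,\dots,J),\qquad \sum_{j=1}^J h_j(\mathbf x_j)\le C. \tag{1}
$$

Each $\mathcal X_j\subset\mathbb R^{n_j}$ is non-empty, compact and convex, and $f_j,h_j$ are convex and continuous on it. Write $\mathcal Y_j=h_j(\mathcal X_j)=[a_j,b_j]$ and $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_J$. We assume strict feasibility,$^{\rm a}$

$$
\sum_j a_j<C. \tag{2}
$$

### 2.2 Primal decomposition

Given an allocation $z\in\mathcal Y_j$, the primal subproblem of participant $j$ is

$$
p_j(z)=\min\{f_j(\mathbf x):\ \mathbf x\in\mathcal X_j,\ h_j(\mathbf x)\le z\}. \tag{3}
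$$

A Lagrange multiplier of (3) is a number $\lambda\ge0$ such that

$$
p_j(z)+\lambda z\le f_j(\mathbf x)+\lambda h_j(\mathbf x)\qquad\text{for all }\mathbf x\in\mathcal X_j. \tag{4}
$$

Slater's theorem says that a convex program with finite value and a strictly feasible point has a multiplier ([3], Sec. 8.3). Hence one exists whenever $z>a_j$. We need this fact only to know that the method can be executed.

### 2.3 Dual decomposition

Given a price $\mu\ge0$, the dual subproblem of participant $j$ is

$$
\min\{f_j(\mathbf x)+\mu y:\ \mathbf x\in\mathcal X_j,\ y\in\mathcal Y_j,\ h_j(\mathbf x)\le y\}. \tag{5}
$$

We call $y$ a *demand at price $\mu$* if $(\mathbf x,y)$ solves (5) for some $\mathbf x$. Since $\lambda h_j(\mathbf x)\le\lambda y$ on the feasible set of (5), inequality (4) shows that $z$ is a demand at price $\lambda$.

We use the usual optimality test [4]. Suppose that $(\mathbf x_j,y_j)$ solves (5) at the same price $\mu$ for every $j$, and that the *excess demand* $e=\sum_j y_j-C$ satisfies

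$$
e\le0,\qquad \mu e=0. \tag{6}
$$

Then $\{\mathbf x_j\}$ is feasible for (1), and its cost equals the dual value

$$
q(\mu)=\sum_j\min_{\mathcal X_j}(f_j+\mu h_j)-\mu C.
$$

No dual value exceeds a feasible cost, so $\{\mathbf x_j\}$ solves (1) and $\mu$ maximizes $q$. In this case we call $(\{\mathbf x_j\},\mathbf y,\mu)$ *optimal*.

### 2.4 Existing convergence analysis

The closest earlier work is [2], which contains the only convergence proof for the CDM known to us.$^{\rm b}$ That proof starts from an optimal pair $(\mathbf y^*,\mu^*)$ and has four ingredients: (i) separate monotonicity results for the primal and dual subproblems, (ii) a description of the projection, (iii) the existence of an interior allocation exceeding its optimal value, and (iv) the Karush–Kuhn–Tucker relations between the individual prices and the common price.

Together these give $\mu^k\le\mu^{k+1}\le\mu^*$. This shows that the prices have a limit, but the identification of that limit with $\mu^*$ is asserted without further argument. A rate is obtained in ([2], Sec. 4.1) for scalar problems with power-law demands, once the saturated variables have been identified.

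We keep two elementary facts from (i) and (ii), and prove both in the Appendix. The first is the standard exchange inequality, also used in ([2], Prop. 1). The second is the classical formula for the projection [5], also found in ([2], Eq. (60)). The observation that all individual prices lie on one side of the current price is from [2] as well. Ingredients (iii) and (iv) are not needed, nor is the differentiability analysis in (i).

Bounding the largest of $J$ terms below by their average is a familiar step in greedy coordinate descent [6]. Other algorithms for the scalar case of (1), including multiplier search and pegging, are surveyed in [7].

## 3 The CDM

### 3.1 Description of the method

Start from $\mu^0=0$ or, if $C<\sum_j b_j$, from any $\mu^0\ge0$.$^{\rm c}$ Iteration $k$ has four steps.

**Step 1: dual subproblems.** Each participant solves (5) at price $\mu^k$ and obtains $(\mathbf x_j^k,y_j^k)$. Put $e^k=\sum_j y_j^k-C$. If (6) holds, the iterate is optimal and the method stops.$^{\rm d}$

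**Step 2: primal projection.** Let $\hat{\mathbf y}^k$ be the Euclidean projection of $\mathbf y^k$ onto $\{\mathbf z\in\mathcal Y:\sum_j z_j=C\}$. If $\mu^k=0$, the equality is replaced by $\sum_j z_j\le C$.

**Step 3: primal subproblems.** Let $\mathcal L^k=\{j:a_j<\hat y_j^k<b_j\}$. Each $j\in\mathcal L^k$ *quotes* a multiplier $\lambda_j^k$ of (3) at $z=\hat y_j^k$. Thus $\hat y_j^k$ is a demand at price $\lambda_j^k$.

**Step 4: dual projection.** The new price $\mu^{k+1}$ is the quote closest to $\mu^k$.

The method also includes a reciprocity convention ([2], Secs. 3.1.3 and 3.4). There, the demand returned in Step 1 is treated as a function of the price, and a quote is admissible only if this function maps it back to $\hat y_j^k$. We use only the following consequence.

> **(R)** If $j\in\mathcal L^k$ and $\mu^{k+1}=\lambda_j^k$, then $y_j^{k+1}=\hat y_j^k$. For every other $j$, if $\mu^{k+1}=\mu^k$, then $y_j^{k+1}=y_j^k$.

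Each value prescribed by (R) is a demand at price $\mu^{k+1}$. So (R) can always be followed, and it holds automatically when demands are unique.

### 3.2 Resource–price interpretation

Suppose that the participants request too much. The projection cuts every request by the same amount, except that nobody is cut below their minimum. The price then rises to the lowest quote. At that price, nobody asks for more than before, and nobody gives up more than the proposed cut. The participant whose quote was chosen accepts the whole cut, which is at least $1/J$ of the excess.

### 3.3 Proof of the method

**Theorem 1.** *Under the assumptions of Section 2.1, the CDM of Section 3.1, including (R), is well defined. Every completed iteration satisfies*

$$
|e^{k+1}|\le\Big(1-\frac1J\Big)|e^k|. \tag{7}
$$

*Either the method stops at an optimal iterate, or $\mu^k$ converges monotonically to some $\mu^*$ while $\mathbf y^k$ and $\hat{\mathbf y}^k$ converge to a common limit $\mathbf y^*$. In the latter case, $(\{\mathbf x_j^*\},\mathbf y^*,\mu^*)$ is optimal for every limit point $\{\mathbf x_j^*\}$ of $\{\mathbf x_j^k\}$.*

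The proof uses the following two facts.

**Proposition 1.** *If $y$ and $y'$ are demands of one participant at prices $\mu$ and $\mu'$, then $(\mu-\mu')(y-y')\le0$.*

*Proof.* See the Appendix. $\square$

**Proposition 2.** *If $\sum_j a_j<C<\sum_j b_j$ and the method reaches Step 2, there is a number $t$ with the sign of $e^k$ such that, for every $j$, $\hat y_j^k$ is the point of $[a_j,b_j]$ nearest to $y_j^k-t$.*

*Proof.* See the Appendix. $\square$

*Proof of Theorem 1.* Assume that the method does not stop at $k=0$. Then $C<\sum_j b_j$: this is assumed if $\mu^0>0$, and it follows from $e^0>0$ if $\mu^0=0$.

**One iteration.** Consider an iteration that does not stop, so that $e^k\neq0$. Omit the index $k$ and write $+$ for $k+1$.

Suppose that $e>0$. By Proposition 2, there is $t>0$ with

$$
\hat y_j=y_j-t\quad(j\in\mathcal L),\qquad \hat y_j=a_j\ge y_j-t\quad(j\notin\mathcal L).
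$$

Since $\sum_j\hat y_j=C$, we get $e\le Jt$, and (2) shows that $\mathcal L\ne\emptyset$. For $j\in\mathcal L$ we have $\hat y_j<y_j$, so $\lambda_j\ge\mu$ by Proposition 1. Step 4 therefore selects a smallest quote $\lambda_i$:

$$
\mu\le\mu^+=\lambda_i\le\lambda_j\qquad(j\in\mathcal L). \tag{8}
$$

Apply Proposition 1 where an inequality in (8) is strict, and (R) where it is an equality. This gives

$$
\hat y_j\le y_j^+\le y_j\quad\text{for all }j,\qquad y_i^+=\hat y_i=y_i-t. \tag{9}
$$

For $j\notin\mathcal L$, the lower bound is just $a_j\le y_j^+$. Summing (9) over $j$ yields

$$
0\le e^+\le e-t\le\Big(1-\frac1J\Big)e.
$$

The case $e<0$ is symmetric. Now $t<0$ and $|e|\le J|t|$. Outside $\mathcal L$ we have $\hat y_j=b_j$, so $\mathcal L\ne\emptyset$ because $C<\sum_j b_j$. The inequalities in (8) and (9) are reversed, and summing gives $0\ge e^+\ge e-t\ge(1-1/J)e$. Thus every step is defined and (7) holds.

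**The limit.** Suppose that the method never stops. Then $e^k$ keeps its sign and tends to zero. By (8) and (9), or their reversed forms, the sequences $\mu^k$ and $y_j^k$ are monotone. Hence $\mathbf y^k\to\mathbf y^*\in\mathcal Y$ with $\sum_j y_j^*=C$. Also $\hat{\mathbf y}^k\to\mathbf y^*$, since $\|\hat{\mathbf y}^k-\mathbf y^k\|_1=|e^k|$.

The prices are bounded. If $e^0<0$, they lie in $[0,\mu^0]$. If $e^0>0$, choose $\bar{\mathbf x}_j\in\mathcal X_j$ with $h_j(\bar{\mathbf x}_j)=a_j$, and compare $(\mathbf x_j^k,y_j^k)$ with $(\bar{\mathbf x}_j,a_j)$ in (5):

$$
\mu^k\Big(C-\sum_j a_j\Big)\le\mu^k\sum_j(y_j^k-a_j)\le\sum_j\Big(f_j(\bar{\mathbf x}_j)-\min_{\mathcal X_j}f_j\Big).
$$

By (2), this bounds $\mu^k$. In both cases, then, $\mu^k$ has a finite limit $\mu^*$.

The feasible set of (5) is compact and independent of the price, and its objective is continuous in $(\mathbf x,y,\mu)$. So limit points $\{\mathbf x_j^*\}$ exist, and for each of them $(\mathbf x_j^*,y_j^*)$ solves (5) at price $\mu^*$. The excess demand of $\mathbf y^*$ is zero, so (6) holds and the limit is optimal. $\square$

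### 3.4 The remaining variables

Theorem 1 contains the conclusions of ([2], Sec. 3.4). A remark in ([2], Sec. 3.1) also mentions convergence of the other primal and dual variables. Solutions and multipliers of (3) need not be unique, so we state this in terms of limit points.

**Proposition 3.** *In Theorem 1, suppose that the method does not stop.*

*(i) Let $\hat{\mathbf x}_j^k$ solve (3) at $\hat y_j^k$, for every $j$. Then $\{\hat{\mathbf x}_j^k\}$ is feasible for (1), and all its limit points solve (1).*

*(ii) The quotes of participant $j$ are bounded. Their limit points, like $\mu^*$, are multipliers of (3) at $y_j^*$.*

*Proof.* See the Appendix. $\square$

In particular, both primal sequences converge if (1) has a unique solution. An infinite sequence of quotes tends to $\mu^*$ if the multiplier at $y_j^*$ is unique.

## 4 Convergence rate analysis and stopping criterion

### 4.1 Error bounds

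Keep the assumptions of Theorem 1, and let $\mathbf y^*$ denote the last iterate if the method stops. All coordinates of $\mathbf y^k$ move in the same direction, and the excess demand never crosses zero. Therefore

$$
\|\mathbf y^k-\mathbf y^*\|_1\le|e^k|\le\Big(1-\frac1J\Big)^k|e^0|,\qquad \|\hat{\mathbf y}^k-\mathbf y^*\|_1\le2|e^k|. \tag{10}
$$

The coordinator knows $e^k$. For a tolerance $0<\varepsilon<|e^0|$, the test $|e^k|\le\varepsilon$ is met after at most $\lceil J\ln(|e^0|/\varepsilon)\rceil$ iterations, unless the method has already stopped at an optimum. The test certifies that the feasible allocation $\hat{\mathbf y}^k$ is within $2\varepsilon$ of an optimal one. These bounds concern allocations; we claim no rate for the prices.

### 4.2 Weighted projections

The variant in ([2], Sec. 4.1) projects by minimizing $\sum_j(z_j-y_j^k)^2/w_j$ with fixed weights $w_j>0$. Proposition 2 and its proof then hold with $y_j^k-w_jt$ in place of $y_j^k-t$. Now $|e|\le|t|\sum_j w_j$, and the selected participant removes $w_i|t|$. Theorem 1 and (10) follow as before, with the factor

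$$
1-\frac{\min_j w_j}{\sum_j w_j}.
$$

## 5 Examples

In both examples, $\mathcal X_j=[0,1]$, $h_j(x)=x$ and $\mu^0=0$.

### 5.1 The factor is attained

Let $J\ge2$, $C=J-\tfrac12$, $f_1(x)=\tfrac12(1-x)^2$, and $f_j(x)=-x$ for $j\ge2$. At a price $\mu<\tfrac12$, the demands are $(1-\mu,1,\dots,1)$. Thus $e=\tfrac12-\mu$ and $t=e/J$. The first participant quotes $\mu+t<\tfrac12$, and the others quote $1$. Hence $\mu^+=\mu+e/J$, and (7) is an equality at every iteration.

Here $\mu^*=\tfrac12$, so the example also shows that individual quotes need not tend to $\mu^*$.

### 5.2 Reciprocity cannot be omitted

Let $J=2$, $C=\tfrac12$, $f_1(x)=-x$ and $f_2(x)=-2x$. The unique optimal price is $2$. The first iteration gives $\mathbf y^0=(1,1)$, $\hat{\mathbf y}^0=(\tfrac14,\tfrac14)$, quotes $(1,2)$ and $\mu^1=1$.

At price $1$, every point of $[0,1]$ is a demand of the first participant. If that participant ignores (R) and always answers $1$, the price remains $1$ forever. The inequalities $\mu^k\le\mu^{k+1}\le\mu^*$ still hold, so they do not by themselves imply convergence to $\mu^*$.

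Under (R), we get $\mathbf y^1=(\tfrac14,1)$, $\hat{\mathbf y}^1=(0,\tfrac12)$ and $\mu^2=2$. The method then stops at the optimum $\mathbf y^2=(0,\tfrac12)$.

## 6 Conclusions

Under the reciprocity convention, each new demand of the CDM lies between the old demand and its projection. One participant with the largest correction moves all the way. Summing over the participants contracts the excess demand by $1-1/J$, and strict feasibility and compactness then give convergence to an optimal solution. The argument depends on prices being ordered, so it applies to a single coupling constraint, as does the method of [2].

## Appendix

### Proof of Proposition 1

Let $(\mathbf x,y)$ and $(\mathbf x',y')$ be the corresponding solutions of (5). Add the inequalities

$$
f_j(\mathbf x)+\mu y\le f_j(\mathbf x')+\mu y',\qquad f_j(\mathbf x')+\mu'y'\le f_j(\mathbf x)+\mu'y. \qquad\square
$$

### Proof of Proposition 2

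Let $z_j(t)$ be the point of $[a_j,b_j]$ nearest to $y_j^k-t$. The sum $\sum_j z_j(t)$ is continuous and non-increasing in $t$. It ranges from $\sum_j b_j$ to $\sum_j a_j$ and equals $C+e^k$ at $t=0$. So it equals $C$ at some $t$ with the sign of $e^k$.

Completing the square in each coordinate shows that $\mathbf z(t)$ minimizes

$$
\|\mathbf z-\mathbf y^k\|^2+2t\Big(\sum_j z_j-C\Big)
$$

over $\mathcal Y$. The second term vanishes at $\mathbf z(t)$. It is also non-positive on the set used in Step 2: it is zero there if $\mu^k>0$, while if $\mu^k=0$, failure of (6) forces $e^k>0$ and $t>0$. Hence $\mathbf z(t)$ is the projection. $\square$

### Proof of Proposition 3

(i) Feasibility follows from $\sum_j\hat y_j^k=C$. Taking convex combinations of solutions of (3) shows that $p_j$ is convex. It therefore lies below its chords from $y_j^*$ to the endpoints of $\mathcal Y_j$, so

$$
\limsup_k p_j(\hat y_j^k)\le p_j(y_j^*)\le f_j(\mathbf x_j^*).
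$$

Every limit point of $\{\hat{\mathbf x}_j^k\}$ is thus feasible and costs at most the optimal value.

(ii) If $y_j^*=a_j$, then $\hat y_j^k>y_j^*$ whenever $j$ quotes, and Proposition 1 gives $\lambda_j^k\le\mu^*$. If $y_j^*>a_j$, then (4) at $\bar{\mathbf x}_j$ gives

$$
\lambda_j^k(\hat y_j^k-a_j)\le f_j(\bar{\mathbf x}_j)-\min_{\mathcal X_j}f_j,
$$

which bounds the quotes because $\hat y_j^k\to y_j^*$.

Take a subsequence along which $\lambda_j^k\to\lambda$ and $\hat{\mathbf x}_j^k\to\hat{\mathbf x}_j$. Since $h_j(\hat{\mathbf x}_j)\le y_j^*$, passing to the limit in (4) gives

$$
p_j(y_j^*)+\lambda y_j^*\le f_j(\hat{\mathbf x}_j)+\lambda y_j^*\le f_j(\mathbf x)+\lambda h_j(\mathbf x)\qquad(\mathbf x\in\mathcal X_j).
$$

The same inequalities hold with $(\mathbf x_j^*,\mu^*)$ in place of $(\hat{\mathbf x}_j,\lambda)$, because $(\mathbf x_j^*,y_j^*)$ solves (5) at price $\mu^*$. $\square$

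## Endnotes

$^{\rm a}$ This is how we read the interior-point assumption used for strong duality in [2]. The only other feasible case is $\sum_j a_j=C$. There the projection immediately returns the only feasible allocation, and Step 4 has no quote to select.

$^{\rm b}$ Morell's thesis [8] also studies convex decomposition for bandwidth allocation. We have not consulted its full text.

$^{\rm c}$ This restriction excludes no run that completes an iteration. If $C\ge\sum_j b_j$, the coupling constraint is redundant. From a positive price, either the method stops at once, or the set in Step 2 is empty, or the list in Step 3 is empty.

$^{\rm d}$ This makes the termination in [2] explicit. The branch of its Step 4 that resets the price to zero occurs only when $\mu^k=0$ and $e^k<0$, where (6) already holds.
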